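\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bG}{\mathbf G}
\newcommand{\I}{\mathbf I}
\newcommand{\bP}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}
\newcommand{\V}{\mathbf V}
\newcommand{\W}{\mathbf W}
\newcommand{\X}{\mathbf X}
\newcommand{\ba}{\mathbf a}
\newcommand{\bg}{\mathbf g}
\newcommand{\bq}{\mathbf q}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\Gras}{\mathbb{G}r(M,\mathbb C^T)}
\DeclareMathOperator{\Beta}{Beta}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Exp}{E}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
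\newtheorem{rmk}{Remark}
\newtheorem{exmpl}{Example}

\title{The distribution of the chordal product determinant\\ by Gaussian elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $T\geq2M$, the chordal product determinant of a fixed and a uniformly random $M$--dimensional subspace of $\mathbb C^T$ is known to be distributed as a product of $M$ independent beta variables. We give a short, self--contained proof of this fact and of the formula for its moments. The proof rests on one observation: a step of Gaussian elimination turns a uniformly random orthogonal projection into a smaller one, which is independent of the pivot.
\end{abstract}

\section{Introduction and statement of the main results}

Fix positive integers $M$ and $T$ with $T\geq 2M$. A point $[\A]$ of the Grassmannian $\Gras$ is the column span of a complex $T\times M$ matrix $\A$, which we always take with $\A^H\A=\I_M$. If $\theta_1,\ldots,\theta_M$ are the principal angles between two points $[\A]$ and $[\B]$, their \emph{chordal product determinant} is
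\begin{equation}\label{eq:def}
\Delta(\A,\B)=\det(\I_M-\B^H\A\A^H\B)=\prod_{m=1}^M\sin^2\theta_m .
\end{equation}
\'Alvarez-Vizoso, Beltr\'an, Cuevas, Santamar\'ia, Tu\v cek and Peters \cite{ABC23} determined the distribution of \eqref{eq:def} when one of the two subspaces is uniformly random. The purpose of this note is to give a simpler proof of their theorem.

\subsection{The chordal product in information theory}

In non--coherent communications with $M$ transmit antennas, $N$ receive antennas and blocks of $T$ time slots, messages are encoded as points $[\X_1],\ldots,[\X_K]\in\Gras$, see \cite{HM00}. Suppose that the channel and the noise have independent Gaussian entries and that the codewords have pairwise trivial intersections. At high signal-to-noise ratio, the probability of confusing $[\X_i]$ with $[\X_j]$ is then asymptotically proportional to $\Delta(\X_i,\X_j)^{-N}$, see \cite{MBV02} and \cite[Sec.~1.1]{ABC23}. Good codes should therefore have small \emph{chordal product energy}
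\begin{equation}\label{eq:energy}
\mathcal E(\X_1,\ldots,\X_K)=\sum_{i\neq j}\Delta(\X_i,\X_j)^{-N},
\end{equation}
which is why the negative moments of \eqref{eq:def} matter.

\subsection{Main results of the paper}

We prove the following statement. It is \cite[Th.~1]{ABC23} in full, together with the observation that its range of exponents cannot be enlarged. Uniform distribution refers to the unitarily invariant probability measure on $\Gras$.

\begin{thm}\label{th:main}
Let $T\geq2M$, fix $[\B]\in\Gras$, and draw $[\A]$ uniformly from $\Gras$. Then
\begin{equation}\label{eq:law}
\Delta(\A,\B)=z_1\cdots z_M\quad\text{almost surely},\qquad z_m\sim\Beta(T-M+1-m,\,M),
\end{equation}
for independent random variables $z_1,\ldots,z_M$. For every real $p>2M-T-1$,
\begin{equation}\label{eq:moments}
\Exp[\Delta(\A,\B)^p]=\prod_{m=1}^M\frac{\Gamma(T-m+1)\,\Gamma(T+p-m-M+1)}{\Gamma(T-m-M+1)\,\Gamma(T+p-m+1)},
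\end{equation}
while for $p\leq 2M-T-1$ the expectation is infinite.
\end{thm}

Taking $p=-N$ in each term of \eqref{eq:energy} gives the expected energy found in \cite[Cor.~1]{ABC23}, and shows that the restriction on $N$ made there is necessary.

\begin{cor}
Let $T\geq 2M$, $K\geq2$ and $N\geq1$ be integers, and let $[\X_1],\ldots,[\X_K]$ be independent and uniform in $\Gras$. If $N\leq T-2M$, the mean of \eqref{eq:energy} is
\[
K(K-1)\prod_{m=1}^M\frac{(T-m)!\,(T-N-m-M)!}{(T-m-M)!\,(T-N-m)!}.
\]
If $N>T-2M$, it is infinite.
\end{cor}

The factors in \eqref{eq:law} are explicit: they are the pivots of Gaussian elimination applied to the matrix in \eqref{eq:def}.

\begin{exmpl}
Let $M=2$, $T\geq4$ and $\B=\binom{\I_2}{\mathbf 0}$, and let $\ba_1,\ba_2$ be the first two rows of $\A$. The pivots
\[
z_1=1-\|\ba_1\|^2,\qquad z_2=1-\|\ba_2\|^2-\frac{|\ba_1\ba_2^H|^2}{1-\|\ba_1\|^2}
\]
are independent, with distributions $\Beta(T-2,2)$ and $\Beta(T-3,2)$.
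\end{exmpl}

\subsection{Historical discussion}

The proof in \cite{ABC23} (we follow the arXiv version) integrates in a chart of the Grassmannian. It uses the density of the uniform measure in that chart, the Jacobian of the singular value decomposition and the volumes of the unitary groups to obtain the integer moments. The distribution then comes from uniqueness in the Hausdorff moment problem.

Shorter routes exist in multivariate statistics, because \eqref{eq:def} is a complex version of Wilks' $\Lambda$ \cite{Wil32}. The beta factorization of $\Lambda$ is classical, and the independence of the pivots of a real matrix--variate beta matrix goes back to Kshirsagar \cite{Ksh61}. Rouault \cite[Sec.~2]{Rou07} reviews the proofs by Jacobians, by Mellin transforms and Selberg's integral, and by probabilistic arguments. The simplest one known to us is the regression argument of \cite[p.~541]{Rao73} and \cite[Th.~8.4.1]{And03}. Adapted to Theorem~\ref{th:main}, it has three stages:
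\begin{itemize}
\item Model $[\A]$ as the span of a Gaussian matrix $\bG$, and orthonormalize to rewrite \eqref{eq:def} as the quotient $\det(\bG^H(\I_T-\B\B^H)\bG)/\det(\bG^H\bG)$.
\item Factor both determinants into residual sums of squares, and pair the factors.
\item Find the joint distribution of each pair conditionally on the preceding columns, after checking that the two nested regressions have the expected ranks almost surely.
\end{itemize}
The proof below has no Gaussian matrix, no quotient of determinants and no joint distribution of residuals. It factors the determinant \eqref{eq:def} as it stands, and independence follows from symmetry alone. The only distribution computed is the scalar one in Appendix~\ref{app}, a computation that the regression argument also needs.

The ingredients have precedents. The scheme of combining a Schur complement with invariance under a smaller unitary group is that of Neretin \cite[Sec.~1]{Ner02}, who applies it to the leading minors of $\I+\bU$ for a Haar unitary matrix $\bU$; see \cite{BHNY08} for a related recursion. Our elimination step is his map $\Upsilon^1$ restricted to the matrices $2\Q-\I$ with $\Q$ an orthogonal projection. These form a null set for Haar measure, so we borrow the scheme and not his theorems. The fact that elimination preserves orthogonal projections underlies the sampling algorithm for determinantal processes in \cite{HKPV06}. Finally, Poirion, Pokutta and Takeda \cite[App.~B.4]{PPT26} decompose the $2\times2$ corner of a real random projection into independent variables by first exposing the projection of one coordinate vector. Our contribution is to arrange these ideas as a recursion on the whole projection matrix, which proves Theorem~\ref{th:main} for every $M$. None of the results cited in this section is used in the proof.

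\section{Proof of Theorem \ref{th:main}}

By a \emph{uniform projection of size $n$ and rank $r$} we mean a random matrix distributed as $\bU\bP\bU^H$, where $\bU$ is Haar distributed in the unitary group $\mathcal U_n$ and $\bP$ is a fixed $n\times n$ orthogonal projection of rank $r$. Any two such $\bP$ are unitarily conjugate. By the invariance of Haar measure, this distribution does not depend on $\bP$ and is preserved by unitary conjugation.

\begin{lem}\label{lem:step}
Let $1\leq r<n$ and let
\[
\Q=\begin{pmatrix}z&\bv^H\\ \bv&\bC\end{pmatrix},\qquad z\in\mathbb R,
\]
be a uniform projection of size $n$ and rank $r$. Then $z\sim\Beta(r,n-r)$, and the Schur complement $\bS=\bC-\bv\bv^H/z$ is a uniform projection of size $n-1$ and rank $r-1$, independent of $z$.
\end{lem}

\begin{proof}
Taking $\bP=\diag(\I_r,\mathbf 0)$ gives $z=|u_1|^2+\cdots+|u_r|^2$, where the first row $\bu$ of $\bU$ is a uniform unit vector. Hence $z\sim\Beta(r,n-r)$ (see Appendix~\ref{app}), and in particular $z>0$ almost surely.

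The first column $\bq=\binom z\bv$ of $\Q$ lies in the range of $\Q$, and $\|\bq\|^2=z$ because $\Q^H\Q=\Q$. Therefore
\[
\Q-\frac{\bq\bq^H}{\|\bq\|^2}=\begin{pmatrix}0&\mathbf 0\\ \mathbf 0&\bS\end{pmatrix}
\]
is the orthogonal projection onto the orthogonal complement of $\bq$ in that range. So $\bS$ is an orthogonal projection of rank $r-1$.

Let $\V\in\mathcal U_{n-1}$ be Haar distributed and independent of $\Q$. Conjugation by $\diag(1,\V)$ preserves the distribution of $\Q$ and replaces $(z,\bv,\bC)$ by $(z,\V\bv,\V\bC\V^H)$. Thus $(z,\bS)$ has the same distribution as $(z,\V\bS\V^H)$. Whatever the value of $\Q$, the matrix $\V\bS\V^H$ is by definition a uniform projection of size $n-1$ and rank $r-1$. It is therefore uniform and independent of $z$, and so is $\bS$.
\end{proof}

To prove the theorem, complete $\B$ to a unitary matrix $\W=(\B\ \ \B')$ and set
\[
\Q_1=\W^H(\I_T-\A\A^H)\W .
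\]
Since $[\A]$ is distributed as the image of a fixed subspace under a Haar unitary matrix, $\Q_1$ is a uniform projection of size $T$ and rank $T-M$. Its leading $M\times M$ block is $\I_M-\B^H\A\A^H\B$.

Now perform $M$ steps of Gaussian elimination: for $m=1,\ldots,M$, let $z_m$ be the top left entry of $\Q_m$ and let $\Q_{m+1}$ be its Schur complement. By Lemma~\ref{lem:step} and induction, $\Q_m$ is a uniform projection of size $T+1-m$ and rank $T-M+1-m$. For $m\leq M$ this rank is positive, since $T\geq2M$, so the lemma applies at every step. It shows that $z_m\sim\Beta(T-M+1-m,M)$ and that $z_m$ is independent of $\Q_{m+1}$, which determines $z_{m+1},\ldots,z_M$. Hence $z_1,\ldots,z_M$ are independent. The leading $M\times M$ minor of a matrix is the product of its first $M$ pivots, and \eqref{eq:law} follows.

Finally, if $z\sim\Beta(\alpha,\beta)$, Euler's integral gives
\[
\Exp[z^p]=\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha)\Gamma(\beta)}\int_0^1t^{\alpha+p-1}(1-t)^{\beta-1}\,dt
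=\frac{\Gamma(\alpha+\beta)\,\Gamma(\alpha+p)}{\Gamma(\alpha)\,\Gamma(\alpha+\beta+p)}
\]
for $p>-\alpha$, and the integral diverges for $p\leq-\alpha$. In our case $\beta=M$ and $\alpha=T-M+1-m$, whose least value is $T-2M+1$. Multiplying over $m$ gives \eqref{eq:moments} for $p>2M-T-1$, and $+\infty$ otherwise. \qed

\begin{rmk}
The two subspaces need not have the same dimension. If $[\A]$ is uniform in $\Gras$ and $\B$ is a fixed matrix with $L$ orthonormal columns, $1\leq L\leq T-M$, the same proof with $L$ elimination steps writes $\det(\I_L-\B^H\A\A^H\B)$ as a product of independent $\Beta(T-M+1-m,M)$ variables, $m=1,\ldots,L$.
\end{rmk}

\appendix

\section{The beta distribution and the unit sphere}\label{app}

We include the proof of the standard scalar fact used in Lemma~\ref{lem:step}.

\begin{lem}
If $\bu$ is uniform on the unit sphere of $\mathbb C^n$ and $1\leq r<n$, then $|u_1|^2+\cdots+|u_r|^2\sim\Beta(r,n-r)$.
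\end{lem}

\begin{proof}
We may take $\bu=\bg/\|\bg\|$, where $\bg\in\mathbb C^n$ has density $\pi^{-n}e^{-\|\bg\|^2}$. The sum is then $t=x/(x+y)$, with $x=\sum_{j\leq r}|g_j|^2$ and $y=\sum_{j>r}|g_j|^2$. By polar coordinates in $\mathbb C^r$ and $\mathbb C^{n-r}$, the distribution of $(x,y)$ is proportional to
\[
x^{r-1}y^{n-r-1}e^{-x-y}\,dx\,dy=t^{r-1}(1-t)^{n-r-1}\,dt\cdot s^{n-1}e^{-s}\,ds,\qquad s=x+y .
\]
Integrating over $s>0$ proves the claim.
\end{proof}

\begin{thebibliography}{BHNY08}

\bibitem[ABC+23]{ABC23}
J.~\'Alvarez-Vizoso, C.~Beltr\'an, D.~Cuevas, I.~Santamar\'ia, V.~Tu\v cek, and G.~Peters.
Statistical characterization of the chordal product determinant of Grassmannian codes.
\emph{Inf. Inference}, 12(3), 2023. doi:10.1093/imaiai/iaad035, arXiv:2210.02125.

\bibitem[And03]{And03}
T.~W. Anderson.
\emph{An Introduction to Multivariate Statistical Analysis}. Wiley, third edition, 2003.

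\bibitem[BHNY08]{BHNY08}
P.~Bourgade, C.~P. Hughes, A.~Nikeghbali, and M.~Yor.
The characteristic polynomial of a random unitary matrix: a probabilistic approach.
\emph{Duke Math. J.}, 145(1):45--69, 2008. arXiv:0706.0333.

\bibitem[HKPV06]{HKPV06}
J.~B. Hough, M.~Krishnapur, Y.~Peres, and B.~Vir\'ag.
Determinantal processes and independence.
\emph{Probab. Surv.}, 3:206--229, 2006.

\bibitem[HM00]{HM00}
B.~M. Hochwald and T.~L. Marzetta.
Unitary space-time modulation for multiple-antenna communications in Rayleigh flat fading.
\emph{IEEE Trans. Inf. Theory}, 46:543--564, 2000.

\bibitem[Ksh61]{Ksh61}
A.~M. Kshirsagar.
The non-central multivariate beta distribution.
\emph{Ann. Math. Statist.}, 32:104--111, 1961.

\bibitem[MBV02]{MBV02}
M.~L. McCloud, M.~Brehler, and M.~K. Varanasi.
Signal design and convolutional coding for noncoherent space-time communication on the block-Rayleigh-fading channel.
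\emph{IEEE Trans. Inf. Theory}, 48(5):1186--1194, 2002.

\bibitem[Ner02]{Ner02}
Yu.~A. Neretin.
Hua-type integrals over unitary groups and over projective limits of unitary groups.
\emph{Duke Math. J.}, 114(2):239--266, 2002. arXiv:math-ph/0010014.

\bibitem[PPT26]{PPT26}
P.-L. Poirion, S.~Pokutta, and A.~Takeda.
Random-subspace Frank--Wolfe over strongly convex sets.
arXiv:2605.24819, 2026.

\bibitem[Rao73]{Rao73}
C.~R. Rao.
\emph{Linear Statistical Inference and Its Applications}. Wiley, second edition, 1973.

\bibitem[Rou07]{Rou07}
A.~Rouault.
Asymptotic behavior of random determinants in the Laguerre, Gram and Jacobi ensembles.
\emph{ALEA Lat. Am. J. Probab. Math. Stat.}, 3:181--230, 2007. arXiv:math/0607767.

\bibitem[Wil32]{Wil32}
S.~S. Wilks.
Certain generalizations in the analysis of variance.
\emph{Biometrika}, 24:471--494, 1932.

\end{thebibliography}

\end{document}
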